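\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} \emph{#2}}

\newcommand{\dR}{{\bf R}}
\newcommand{\dC}{{\bf C}}
\newcommand{\dQ}{{\bf Q}}
\newcommand{\dS}{{\bf S}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\calP}{{\cal P}}

\begin{document}

\title{A Characterization of the Graphs of\\ Logit Equilibrium Correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a smooth map between closed manifolds of equal dimension is the projection from the logit equilibria of a regular family of finite games to the parameter space if and only if it has finite multiplicity everywhere and is normally cobordant to the identity.
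We also prove that a finite graph with a height function is the logit correspondence of a single game, with the precision as height, if and only if it has exactly one point of height zero, this point is a leaf, and all other vertices have even degree.
In both cases two players suffice.
\end{abstract}

\section{Introduction}

The structure theorem of Kohlberg and Mertens (1986) identifies the graph of the Nash equilibrium correspondence with a Euclidean space.
Solan and Solan (2019) obtained a smooth counterpart: the graph of the logit equilibrium correspondence is a smooth manifold, so that differential topology can be applied to it.
What matters in applications is how this manifold lies over the space of games, that is, how equilibria appear, merge, and trade places when the game varies.
For a fixed generic game and a varying precision, McKelvey and Palfrey (1995, Theorem~3) showed that the number of logit equilibria is odd at almost every precision, and that a unique branch leads from the uniform profile to a Nash equilibrium.

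In this paper we determine which pictures can occur.
There is one local restriction, finite multiplicity, and one global restriction, which comes from the homotopy of the logit response to a constant map.
Both are quickly derived from classical theorems, and our main contribution is that there are no others.
We show that every smooth fixed point problem on a simplex, with a compact manifold of parameters and with solutions of finite multiplicity, is solved \emph{exactly} by the logit equilibria of a family of finite two-player games.
From this we deduce which manifolds, which projections, and which singularities arise in regular families of games.
We then treat a single game, generic or not, whose precision ranges over $[0,\infty)$, and describe all the bifurcation diagrams that it can have.

The closest earlier results are universality theorems for other solution concepts.
Mas-Colell (1977) realized compact sets of prices as equilibrium sets of exchange economies.
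Datta (2003), Levy (2016), and Vigeral and Viossat (2016) realized algebraic and semi-algebraic sets by Nash equilibria.
Haile, Horta\c{c}su, and Kosenok (2008) showed that quantal response equilibrium can rationalize any behavior in a given game when the noise distribution is unrestricted.
These results use either polynomial equations or an infinite-dimensional space of primitives.
Here the noise is fixed, the equations are transcendental, and arbitrary smooth data have to be matched by finitely many payoffs.
Bifurcations of logit equilibria in $2\times 2$ games were studied by Leonardos and Piliouras (2022), among others.
The global restriction is a smooth form of Dold's (1974) index of a family of fixed point problems.
Our other tools are Ax's (1971) functional version of Schanuel's conjecture, the Malgrange preparation theorem, and the implicit function argument of Tougeron (1972).

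\section{The Model and Main Results}

Let $I$ be a finite set of players, let $A_i$ be the finite set of pure strategies of player~$i$, and set $A := \times_{i \in I} A_i$ and $X := \times_{i \in I}\Delta(A_i)$.
We identify a \emph{game} with its payoff function $u \in \dR^{A \times I}$, extended multilinearly to $X$.
The \emph{logit response} with precision $n \geq 0$ is the map $L_{u,n} : X \to X$ given by
\[ L_{u,n}(x)_i(a_i) := \frac{\exp(nu_i(a_i,x_{-i}))}{\sum_{a'_i \in A_i}\exp(nu_i(a'_i,x_{-i}))}. \]
Its fixed points are the \emph{logit equilibria}.

Write $\Delta := \Delta(A_1)$, and let $\Delta^\circ$ be its relative interior, $\overline x$ its barycenter, and $T := \{z \in \dR^{A_1} \colon \sum_a z_a = 0\}$ its tangent space.
When there are two players, we let $\Phi_{u,n} : \Delta \to \Delta^\circ$ assign to a strategy of player~1 his logit response to the logit response of player~2.
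The logit equilibria then correspond bijectively to the fixed points of $\Phi_{u,n}$.

Throughout, smooth means $C^\infty$, and a closed manifold is a compact manifold without boundary.

\begin{definition}
A zero $z$ of a smooth map $f$ into a vector space has \emph{finite multiplicity} if the components of $f$ generate an ideal of finite codimension in the ring of smooth germs at $z$.
Equivalently, this ideal contains all germs that vanish at $z$ to a sufficiently high order.
A smooth map $\pi$ between manifolds is \emph{finite} if, in local coordinates, every point $y$ is a zero of finite multiplicity of $\pi - \pi(y)$.
\end{definition}

A zero of finite multiplicity is isolated.
The converse fails, as the map $z \mapsto |z|^2 z$ on $\dR^2$ shows.

Our first result is the exact realization theorem.

\begin{theorem}
\label{theorem:exact}
Let $n > 0$, let $P$ be a compact manifold, possibly with boundary, and let $F : P \times \Delta \to \Delta^\circ$ be smooth.
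The following are equivalent.
\begin{itemize}
\item[(a)] For every $p \in P$, all zeros of $x \mapsto x - F(p,x)$ have finite multiplicity.
\item[(b)] There are a finite set $A_2$, a smooth family $(u(p))_{p \in P}$ of two-player games with strategy sets $A_1,A_2$, and a smooth map $H : P \times \Delta \to GL(T)$, such that
\[ x - \Phi_{u(p),n}(x) = H(p,x)\bigl(x - F(p,x)\bigr), \ \ \ \forall (p,x) \in P \times \Delta. \]
\end{itemize}
In (b), the payoff function of player~2 can be chosen independently of $p$.
\end{theorem}

Thus, for every $p$, the equilibrium strategies of player~1 are precisely the fixed points of $F(p,\cdot)$, with the same multiplicities.

Fix $n > 0$.
A smooth family $u : P \to \dR^{A \times I}$ is \emph{regular} if $0$ is a regular value of $(p,x) \mapsto x - L_{u(p),n}(x)$.
This says that $u$ is transverse to the projection from the manifold of Solan and Solan (2019) to the space of games, so it holds for generic families.
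Set
\[ Y(u) := \{(p,x) \in P \times X \colon x = L_{u(p),n}(x)\}, \]
and let $\pi_u : Y(u) \to P$ be the projection.
If $P$ is closed and $u$ is regular, then $Y(u)$ is a closed manifold of the same dimension as $P$.

\begin{definition}
A smooth map $\pi : Y \to P$ between closed manifolds of equal dimension is \emph{normally cobordant to the identity} if there are a compact manifold $W$ with boundary $Y \sqcup P$ and a smooth map $\Pi : W \to P$ that extends $\pi$ and the identity of $P$, such that the bundles $TW$ and $\Pi^*TP$ become isomorphic after trivial bundles are added to them.
\end{definition}

Our second result identifies the logit equilibrium manifolds, together with their projections.

\begin{theorem}
\label{theorem:manifold}
Let $n > 0$ and let $\pi : Y \to P$ be a smooth map between closed manifolds of equal dimension.
There are a regular family $u$ of games on $P$, with any number of players, and a diffeomorphism $Y \to Y(u)$ that carries $\pi$ to $\pi_u$, if and only if $\pi$ is finite and normally cobordant to the identity.
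In that case two players suffice.
\end{theorem}

\begin{corollary}
\label{corollary}
Let $n>0$ and $k \geq 1$.
\begin{itemize}
\item[(i)] A smooth germ $(\dR^k,0) \to (\dR^k,0)$ is, up to a change of coordinates in its domain, a germ of $\pi_u$ for a regular family $u$ on a ball around $0$, if and only if its zero at $0$ has finite multiplicity.
\item[(ii)] A nonempty closed $k$-manifold is diffeomorphic to $Y(u)$ for a regular family $u$ on the $k$-sphere if and only if it bounds a compact parallelizable manifold.
\end{itemize}
\end{corollary}

For example, by Kervaire and Milnor (1963), every exotic $7$-sphere is the manifold of logit equilibria of a regular family on the $7$-sphere, while the exotic $8$-sphere does not arise from any regular family on the $8$-sphere.

We turn to a single game, where the only parameter is the precision.
A zero $(n,x)$ of a smooth map $f(n,x)$, with as many components as there are variables $x$, is \emph{regular} if $\det D_xf(n,x) \neq 0$.
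We call $f$ \emph{tame} if every zero of the map $(n,x) \mapsto (f,\det D_xf)$ has finite multiplicity.
Tameness allows nondegenerate turning points, crossings, pitchforks, and isolated points.

\begin{theorem}
\label{theorem:single}
Let $N>0$, let $F : [0,N] \times \Delta \to \Delta^\circ$ be smooth, and set $f(n,x) := x - F(n,x)$.
Assume that $F(0,\cdot) \equiv \overline x$ and that all zeros of $f$ with $n = N$ are regular.
Then $f$ is tame if and only if there are a two-player game $u$, a smooth family $(\varphi_n)_{n \in [0,N]}$ of diffeomorphisms of $\Delta$, and a smooth map $H : [0,N] \times \Delta \to GL(T)$, such that
\begin{equation}
\label{equ:single}
x - \Phi_{u,n}(x) = H(n,x) f(n,\varphi_n(x)), \ \ \ \forall (n,x) \in [0,N] \times \Delta.
\end{equation}
In that case, for every $\ep > 0$ one can also require that $|\varphi_n(x) - x| < \ep$ everywhere, and that all logit equilibria of $u$ with precision $n \geq N$ be regular.
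\end{theorem}

A \emph{diagram} is a graph with finitely many vertices and edges, where an edge may be a ray, together with a proper continuous \emph{height} function into $[0,\infty)$ that is strictly monotone on every edge.
The graph may be disconnected and may have isolated vertices.

\begin{theorem}
\label{theorem:graph}
For every game $u$, the set $\{(n,x) \colon n \geq 0,\ x = L_{u,n}(x)\}$ is a diagram with height $n$.
A diagram is homeomorphic to such a set, by a homeomorphism that preserves the height, if and only if it has exactly one point of height $0$, this point is a vertex of degree $1$, and all other vertices have even degree.
In that case one can use a two-player game in which player~1 has four pure strategies.
\end{theorem}

In particular, the branch that starts at the uniform profile may turn back at any prescribed zigzag of positive precisions, and any finite number of closed loops and isolated points may accompany it.
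Our proofs give no bound on the number of pure strategies of player~2, and they do not prescribe the Nash equilibria to which the branches converge.

\section{Proofs}

Three operations on an equation $f(p,x) = 0$ preserve regularity, finite multiplicity, and tameness:
multiplying $f$ by a smooth invertible matrix;
changing $x$ by a diffeomorphism that depends smoothly on the parameter;
and adding a variable $v$ together with the equation $v = 0$.
Indeed, they preserve the quotient by the ideal of $f$, and they multiply the class of $\det D_x f$ in this quotient by a unit.
By Hadamard's lemma, composing $f$ with a local diffeomorphism that fixes $0$ is an operation of the first type.
With two players, let $v$ be the difference between $x_2$ and the logit response to $x_1$.
The three operations then turn $x - L_{u,n}(x) = 0$ into $x_1 - \Phi_{u,n}(x_1) = 0$, so we may use either equation.

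We start with the local restriction.
It rests on the following case of Ax (1971, Theorem~3):
if $s \geq 1$ and $y_1,\ldots,y_s \in t\dC[[t]]$ are linearly independent over $\dQ$, then the field $\dC(y_1,\ldots,y_s,\exp y_1,\ldots,\exp y_s)$ has transcendence degree at least $s+1$ over $\dC$.

\begin{lemma}
\label{lemma:ax}
Let $u$ be a game.
(i) For every $n \geq 0$, all zeros of $x \mapsto x - L_{u,n}(x)$ have finite multiplicity.
(ii) The map $(n,x) \mapsto x - L_{u,n}(x)$ is tame.
\end{lemma}

\begin{proof}
Fix $a_i^0 \in A_i$ for every $i$, and use the coordinates $w_{i,a_i} := \log(x_i(a_i)/x_i(a_i^0))$ for $a_i \neq a_i^0$.
The equation becomes $w - nR(\exp w) = 0$, where $\exp$ acts coordinatewise and $R$ is a rational map without poles in the positive orthant.
Its Jacobian matrix is $\Id - nR_1(\exp w)$, where $R_1$ is also rational without poles there.

By the analytic Nullstellensatz, it suffices to show that the zeros in question are isolated among the complex zeros.
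If one of them is not, a nonconstant holomorphic curve $t \mapsto (n(t),w(t))$ of zeros passes through it.
Let $K$ be the field generated over $\dC$ by the coordinates of $\exp w(t)$.
Then $n(t)$ is algebraic over $K$: in (i) it is constant, and in (ii) it is a root of the polynomial $\nu \mapsto \det(\Id - \nu R_1(\exp w(t)))$, whose constant term is $1$.
In particular $w(t)$ is not constant, since otherwise $K = \dC$ and $n(t)$ is constant as well.

Let $y_1,\ldots,y_s$, with $s \geq 1$, be a maximal $\dQ$-independent set among the coordinates of $w(t) - w(0)$.
The field $K$ is algebraic over $\dC(\exp y_1,\ldots,\exp y_s)$, and the coordinates of $w(t) = n(t)R(\exp w(t))$ are algebraic over $K$.
Hence the field in Ax's theorem has transcendence degree at most $s$, a contradiction.
\end{proof}

All our games use the same opponent, who guesses the pure strategy of player~1 many times; the idea is that of Bernstein polynomials.
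Define $\sigma : \dR^{A_1} \to \Delta^\circ$ by $\sigma(z)_a := \exp z_a/\sum_b \exp z_b$.
Its derivative has norm at most $1$, and its restriction to $T$ is a diffeomorphism, whose inverse we denote by $\ell$.
Set $\theta(n) := e^n/(1+e^n)$ and $\Omega := \Delta \times [\frac12,1]$.
For a smooth map $V : \Omega \to T$ define
\[ \iota(n,x) := (\sigma(nx),\theta(n)) \in \Omega, \ \ \ \ F_V(n,x) := \sigma\bigl(nV(\iota(n,x))\bigr). \]

\begin{lemma}
\label{lemma:guess}
For every $d \geq 1$ there are a finite set $A_2$ and a payoff function $u_2$ with the following property.
For every polynomial map $V : \Omega \to T$ of degree at most $d$ there is a payoff function $u_1$, linear in the coefficients of $V$, such that $\Phi_{u,n} = F_V(n,\cdot)$ for all $n \geq 0$.
\end{lemma}

\begin{proof}
Let $A_2 := A_1^d \times \{0,1\}^d$ and $u_2(a,(b,c)) := \#\{j \colon b_j = a\} + \sum_j c_j$.
Against $x \in \Delta$, the strategy $(b,c)$ yields $\sum_j x(b_j) + \sum_j c_j$.
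Hence, under the logit response of player~2, the $2d$ coordinates are independent, every $b_j$ has distribution $\sigma(nx)$, and every $c_j$ equals $1$ with probability $\theta(n)$.
Every monomial of degree at most $d$ in $\iota(n,x)$ is therefore the probability of a fixed subset of $A_2$.
Let $u_1(a,\cdot)$ be the linear combination of the indicators of these subsets whose coefficients are those of $V_a$.
\end{proof}

Approximating a given map by a polynomial moves its fixed points and destroys its singularities.
The next lemma will allow us to put the whole approximation error in the ideal of the equations.
We use the Malgrange preparation theorem in the following form (Golubitsky and Guillemin, 1973, Chapter~IV, Section~3):
if $x_0$ is a zero of finite multiplicity of $f(p_0,\cdot)$, then the quotient of the ring of smooth germs at $(p_0,x_0)$ by the ideal of $f$ is a finitely generated module over the ring of smooth germs at $p_0$.

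\begin{lemma}
\label{lemma:preparation}
Let $n$, $P$, and $F$ satisfy condition (a) of Theorem~\ref{theorem:exact}, and let $(f)$ be the ideal generated by the components $f_1,\ldots,f_r$ of $f := x - F$.
Let $\calP_d$ be the space of polynomials of degree at most $d$ in $q := \sigma(nx)$, with coefficients in $C^\infty(P)$.
Then $C^\infty(P \times \Delta) = \calP_d + (f)$ for some $d$.
\end{lemma}

\begin{proof}

\step{1}{For every $p_0 \in P$ there is $d(p_0)$ such that every smooth function $g$ belongs to $\calP_{d(p_0)} + (f)$ over some neighborhood of $p_0$.}

If $p_0 \in \partial P$, we first extend the functions across the boundary.
The zeros $x^1,\ldots,x^m$ of $f(p_0,\cdot)$ are finite in number and lie in $\Delta^\circ$.
Let $M_j$ be the quotient of the ring of germs at $(p_0,x^j)$ by $(f)$, and let $\mathfrak m$ be the maximal ideal of the ring of germs at $p_0$.
By the preparation theorem, $M := \oplus_j M_j$ is finitely generated over the latter ring.
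The space $M/\mathfrak mM$ is a quotient of the space of jets of some finite order at $x^1,\ldots,x^m$.
Since $q$ is a coordinate system on $\Delta$, Hermite interpolation shows that $M/\mathfrak mM$ is spanned by the monomials in $q$ up to some degree $d(p_0)$.
By Nakayama's lemma these monomials generate $M$.

Thus, there is $V \in \calP_{d(p_0)}$ such that $g - V \in (f)$ near each point $(p_0,x^j)$.
The same holds near every other point of $\{p_0\} \times \Delta$, because $f$ does not vanish there.
A partition of unity on $\Delta$ completes the step.

\step{2}{The degree can be chosen independently of $p_0$.}

Apply Step~1 to the finitely many monomials of degree $d(p_0)+1$.
Over one open neighborhood $O$ of $p_0$ they all belong to $\calP_{d(p_0)} + (f)$, and by induction on the degree so does every monomial.
Hence Step~1 holds at every point of $O$ with the degree $d(p_0)$.
Since $P$ is compact, one degree $d$ works at all points, and a partition of unity on $P$ proves the lemma.
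\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:exact}]
Condition (b) implies (a) by Lemma~\ref{lemma:ax}(i).
Assume (a), and let $d$ be as in Lemma~\ref{lemma:preparation}.
The map
\[ \bigl((c_\alpha)_{|\alpha| \leq d},(s_i)_{i \leq r}\bigr) \mapsto \sum_\alpha c_\alpha(p)q^\alpha + \sum_i s_i(p,x)f_i(p,x) \]
is a continuous linear surjection from a product of Fr\'echet spaces of smooth functions onto $C^\infty(P \times \Delta)$.
By the open mapping theorem, for every $\eta > 0$ the images of the tuples with $\max_i \sup|s_i| < \eta$ form a neighborhood of $0$.
By the Weierstrass theorem for derivatives, $\cup_{d'} \calP_{d'}$ is dense in $C^\infty(P \times \Delta)$.
Applying these two facts to the components of $\frac1n\ell(F)$, we obtain
\[ \tfrac1n\ell(F(p,x)) = V(p,q) + S(p,x)f(p,x), \]
where $V$ is a $T$-valued polynomial in $q$ with smooth coefficients, and $S$ is a smooth matrix of norm less than $1/n$.

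Lemma~\ref{lemma:guess} provides a smooth family of games, with a fixed $u_2$, for which $\Phi_{u(p),n}(x) = \sigma(nV(p,q))$.
Let $B$ be the average of $D\sigma$ over the segment from $nV$ to $\ell(F)$.
Then $F - \Phi_{u(p),n} = nBSf$, and therefore $x - \Phi_{u(p),n}(x) = (\Id + nBS)f$.
The matrix $\Id + nBS$ is invertible, because $nBS$ has norm less than $1$.
\end{proof}

To apply Theorem~\ref{theorem:exact}, we convert maps of a sphere into fixed point problems.
Let $\dS$ be the unit sphere of $T$, and fix $y_0 \in \dS$.

\begin{lemma}
\label{lemma:sphere}
Let $P$ be a compact manifold, and let $g_t : P \times \dS \to \dS$, for $t \in [0,1]$, be a smooth homotopy with $g_1(p,y) = y$.
There are $\rho > 0$ and a smooth map $F : P \times \Delta \to \Delta^\circ$ whose set of fixed points is
\[ \{(p,\overline x + \rho(y - y_0)) \colon g_0(p,y) = y_0\}. \]
Near each of them, the equation $x - F(p,x) = 0$ is obtained from the equation $g_0(p,y) = y_0$ by the three operations above.
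If $g_t(p,\cdot)$ is the identity for all $t$, then $F(p,\cdot) \equiv \overline x$.
\end{lemma}

\begin{proof}
Let $t : [0,\infty) \to [0,1]$ be smooth, equal to $0$ near $1$, and equal to $1$ outside $[\frac12,2]$.
For $z \in T$ set $\Theta(p,z) := |z|\,g_{t(|z|)}(p,z/|z|)$, with $\Theta(p,0) := 0$.
Then $\Theta(p,z) = z$ unless $\frac12 \leq |z| \leq 2$, so $\Theta$ is smooth and $|z - \Theta| \leq 4$.
Choose $\rho$ so that $\Delta^\circ$ contains the closed ball of radius $4\rho$ around $\overline x$, and define
\[ F(p,x) := \overline x + \rho\bigl(z - \Theta(p,z)\bigr), \ \ \ \hbox{where } z := y_0 + (x - \overline x)/\rho. \]
Then $x - F(p,x) = \rho(\Theta(p,z) - y_0)$, which vanishes only if $|z| = 1$.
Near $\dS$, in polar coordinates, $\Theta(p,\cdot)$ is the map $(\lambda,y) \mapsto (\lambda,g_0(p,y))$.
All the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:manifold}]
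Suppose that $0$ is a regular value of a map $f(p,x)$, and let $(p_0,x_0)$ be a zero.
Divide the ring of germs at this point by the ideal generated by $f$ and $p - p_0$.
The quotient computes both the multiplicity of $f(p_0,\cdot)$ at $x_0$ and that of the projection $f^{-1}(0) \to P$ at $(p_0,x_0)$.
So the projection is finite if and only if all zeros of all the maps $f(p,\cdot)$ have finite multiplicity.

\step{1}{The conditions are necessary.}

Let $u$ be a regular family.
By Lemma~\ref{lemma:ax}(i), $\pi_u$ is finite.
Let $x^*$ be the uniform profile, and consider the map $x - (1-t)L_{u(p),n}(x) - tx^*$ on $P \times X \times [0,1]$.
It has no zeros with $x \in \partial X$, and $0$ is a regular value of its restrictions to $t = 0$ and $t = 1$.
After a small perturbation supported in $0 < t < 1$, its zero set is a compact manifold $W$ with trivial normal bundle and with boundary $Y(u) \sqcup (P \times \{x^*\})$.
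The projection $\Pi : W \to P$ is the required normal cobordism.

\step{2}{The conditions are sufficient.}

Let $(W,\Pi)$ be a normal cobordism, and take $|A_1|$ large.
By Whitney's theorem, $W$ embeds in $P \times \dS \times [0,1]$, as a product near its boundary, in such a way that the first coordinate is homotopic to $\Pi$ and equals $\pi$ on $Y$, the manifold $Y$ lies at level $0$, and $P$ is embedded as $P \times \{y_0\} \times \{1\}$.
The normal bundle of $W$ is stably trivial and its rank exceeds $\dim W$, so it is trivial.
Choose a framing of it.
Multiplying the framing by a matrix that depends on the first coordinate, we make it the standard one along $P \times \{y_0\} \times \{1\}$.

By Pontryagin's theorem (Milnor, 1965, Section~7), every closed framed submanifold of $P \times \dS$ of codimension $\dim \dS$ is the preimage of the regular value $y_0$ under a smooth map to $\dS$, and two maps whose preimages are framed cobordant are smoothly homotopic.
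Hence $Y = g_0^{-1}(y_0)$, where $y_0$ is a regular value of $g_0$, and $g_0$ is homotopic to the projection $(p,y) \mapsto y$.
Let $F$ be given by Lemma~\ref{lemma:sphere}.
Then $0$ is a regular value of $x - F$, and its zero set is diffeomorphic to $Y$ over $P$.
Since $\pi$ is finite, Theorem~\ref{theorem:exact} applies to $F$ and yields the desired regular family.
\end{proof}

The proof of the corollary uses two more facts (Golubitsky and Guillemin, 1973, Chapter~VII, Section~2).
The property of having multiplicity at most $m$ is an open condition on the $m$-jet.
By a theorem of Tougeron, finite maps are dense among the smooth maps between two closed manifolds of equal dimension.

\bigskip

\begin{proof}[Proof of Corollary~\ref{corollary}]
(i) Necessity follows from Lemma~\ref{lemma:ax}(i), as above.
Conversely, identify $T$ with $\dR^k$.
By Sard's theorem the germ extends to a smooth map $h : T \to T$ that is the identity outside a compact set and whose other zeros are nondegenerate.
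Let $\chi$ be a compactly supported smooth function that equals $1$ near $0$, and set $f(p,z) := h(z) - \chi(z)p$.
For $p$ in a small closed ball, $0$ is a regular value of $f$, and all zeros of $f(p,\cdot)$ have finite multiplicity.
Near the origin the zero set is $\{(h(z),z)\}$.
Apply Theorem~\ref{theorem:exact} to $F(p,x) := x - \rho f(p,(x - \overline x)/\rho)$, which takes values in $\Delta^\circ$ for small $\rho > 0$.

(ii) Let $(W,\Pi)$ be a normal cobordism from $Y(u)$ to the sphere $P$.
Composing the stable isomorphism with an automorphism pulled back by $\Pi$, we may assume that it is the standard one along $P$.
The resulting stable framing of $W$ extends over a disc attached along $P$.
Discard the closed components.
A connected stably parallelizable manifold with nonempty boundary is parallelizable (Kervaire and Milnor, 1963, Section~3), so $Y(u)$ bounds a parallelizable manifold.

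Conversely, let $Y$ bound a compact parallelizable manifold.
Remove a small open disc near $Y$, to obtain a manifold $W$ with boundary $Y \sqcup P$, where $P$ is the $k$-sphere.
Join $P$ to $Y$ by an arc, and collapse the complement of a tubular neighborhood of the arc.
This gives a map $\Pi : W \to P$ of degree $\pm1$ on $P$.
After a reflection and a homotopy, $\Pi$ is smooth, is the identity on $P$, and is finite on $Y$.
Both $TW$ and $\Pi^*TP$ are stably trivial, so Theorem~\ref{theorem:manifold} applies.
\end{proof}

For a single game, the coefficients of the polynomial cannot depend on the parameter.
We compensate by a change of coordinates.

\bigskip

\begin{proof}[Proof of Theorem~\ref{theorem:single}]
If (\ref{equ:single}) holds, then $f$ is tame by Lemma~\ref{lemma:ax}(ii).
Assume that $f$ is tame, fix $\ep > 0$, and set $\delta := \det D_xf$.
For a function on $[0,N] \times \Delta$, let $\|\cdot\|$ be the supremum of the norms of the function and of its first derivatives in $x$.

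\step{1}{There is $\eta > 0$ such that every map $f + Sf + \delta^2\kappa$, where the matrix $S$ and the vector $\kappa$ are smooth and $\|S\|,\|\kappa\| < \eta$, has the form of the right-hand side of (\ref{equ:single}), with $|\varphi_n(x) - x| < \ep$.}

Let $\chi_0$ be smooth, equal to $1$ near the zeros of $f$, and equal to $0$ near $[0,N] \times \partial\Delta$.
Set
\[ H := \Id + S + (1-\chi_0)\delta^2\kappa f^\top/|f|^2, \ \ \ \ \kappa' := \chi_0H^{-1}\kappa. \]
For small $\eta$ the matrix $H$ is invertible, $\|\kappa'\| = O(\eta)$, and the given map equals $H(f + \delta^2\kappa')$.
Let $J$ be the adjugate of $D_xf$, so that $(D_xf)J = \delta\,\Id$.
By Taylor's formula, for $(n,x)$ near the support of $\chi_0$ and small $v \in T$,
\[ f(n,x + \delta Jv) = f(n,x) + \delta^2\bigl(v + Q(n,x,v)\bigr), \]
where $Q$ is smooth and $Q = O(|v|^2)$.
By the implicit function theorem, the equation $v + Q(n,x,v) = \kappa'(n,x)$ has a smooth solution $v(n,x)$ with $\|v\| = O(\eta)$, which vanishes wherever $\kappa'$ does.
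Extend $v$ by zero and set $\varphi_n(x) := x + \delta Jv(n,x)$.
This map is the identity near $\partial\Delta$ and is $C^1$-close to the identity, so it is a diffeomorphism of $\Delta$.
It satisfies $f(n,\varphi_n(x)) = f + \delta^2\kappa'$, as required.

\step{2}{There is a smooth map $V_0 : \Omega \to T$ with two properties. First, on $[0,N] \times \Delta$ we have $F - F_{V_0} = \delta^2\kappa_0$, with $\kappa_0$ smooth and $\|\kappa_0\| < \eta/2$. Second, for every $V$ sufficiently $C^1$-close to $V_0$, all zeros of $x - F_V$ with $n \geq N$ are regular.}

For $n > 0$ use the coordinate $z := n(x - \overline x)$, which ranges over $Z_n := n(\Delta^\circ - \overline x)$.
Writing $U(n,z) := V(\sigma(z),\theta(n))$, the equation $x = F_V(n,x)$ becomes
\[ \psi_n(z) - U(n,z) = 0, \ \ \ \hbox{where } \psi_n(z) := \tfrac1n\ell(\overline x + z/n). \]
Note that $\langle\psi_n(z),z\rangle = \sum_a(x_a - \overline x_a)(\log x_a - \log\overline x_a)$ is nonnegative and tends to infinity as $x \to \partial\Delta$.
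Also, $\psi_n \to 0$ in $C^1$ on compact sets as $n \to \infty$.

Extend $G := \ell(F)$ to a compactly supported smooth map on $\dR \times (\overline x + T)$.
Let $\beta_0(n) \in [0,1]$ be smooth, equal to $0$ for $n \leq \tau/2$ and to $1$ for $n \geq \tau$, where $0<\tau < N$.
Set
\[ U_0(n,z) := \tfrac1n\beta_0(n)G(n,\overline x + z/n). \]
On $[0,N] \times \Delta$ this function corresponds to the map $\sigma(\beta_0G)$.
Since $G(0,\cdot) \equiv 0$ and $\delta(0,\cdot) \equiv 1$, we have $F - \sigma(\beta_0G) = \delta^2\kappa_0$ with $\|\kappa_0\| = O(\tau)$.
Fix $\tau$ so that $\|\kappa_0\| < \eta/2$.

We now modify $U_0$ for $n > N$.
The map $h := \psi_N - U_0(N,\cdot)$ has only nondegenerate zeros.
As $U_0$ is bounded, there is a compact convex neighborhood $K \subset Z_N$ of $0$ such that $\langle\psi_n - U_0(n,\cdot),z\rangle \geq |z|$ on $Z_n \setminus K$, for all $n \geq N$ close to $N$.
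Let $\chi : T \to [0,1]$ be smooth, with compact support in $Z_N$, and equal to $1$ near $K$.
Define on $T$
\[ \widehat h(z) := \chi(z)h(z) + (1 - \chi(z))(\sigma(z) - \overline x). \]
The function $\langle\sigma(z) - \overline x,z\rangle/|z|$ is positive for $z\neq 0$ and nondecreasing along rays.
Hence $\langle\widehat h(z),z\rangle \geq \gamma|z|$ outside $K$, for some $\gamma \in (0,1)$.
Decrease $\gamma$ so that every map within $2\gamma$ of $h$ in $C^1(K)$ has only nondegenerate zeros in $K$.
Say that $U$ is \emph{good at $n$} if
\[ \|\psi_n - U(n,\cdot) - h\|_{C^1(K)} < \gamma \ \ \hbox{ and } \ \ \langle\psi_n(z) - U(n,z),z\rangle \geq \gamma|z| \hbox{ on } Z_n \setminus K. \]
This condition is convex in $U$, and $U_0$ is good on some interval $[N,N+\tau']$.

Let $\beta_1(n) \in [0,1]$ be smooth, equal to $1$ up to a large number $N'$, and equal to $0$ beyond $N'+1$.
For $n \geq N$ set $U_1 := \beta_1\chi\psi_n - \widehat h$.
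Then $\psi_n - U_1 = \widehat h + (1 - \beta_1\chi)\psi_n$, so $U_1$ is good at every $n \geq N$, provided $N'$ is large enough.
Let $\beta_2(n) \in [0,1]$ be smooth, equal to $0$ for $n \leq N + \tau'/2$ and to $1$ for $n \geq N + \tau'$.
The function $U := (1 - \beta_2)U_0 + \beta_2U_1$ equals $U_0$ for $n \leq N$ and is good at every $n \geq N$.
It vanishes for small $n$, is independent of $n$ for large $n$, and equals $-\beta_2(n)(\sigma(z) - \overline x)$ for large $|z|$.
Therefore $U(n,z) = V_0(\sigma(z),\theta(n))$ for a map $V_0$ that is smooth on the whole compact set $\Omega$.

If $V$ is sufficiently $C^1$-close to $V_0$, then the corresponding function differs from $U$ by less than $\gamma$ in the $C^1$ norm with respect to $z$, uniformly in $n$.
So for $n \geq N$ the equation has no solutions outside $K$, and only nondegenerate ones in $K$.

\step{3}{Construction of the game.}

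By tameness, the common zeros of $f$ and $\delta$ are finite in number, and they lie in $(0,N) \times \Delta^\circ$.
The ideal $(f,\delta^2)$ contains the square of the ideal $(f,\delta)$, so it contains every function that vanishes at these points to a sufficiently high order.
The map $\iota$ is injective and a local diffeomorphism on $(0,N) \times \Delta^\circ$.
By Hermite interpolation there is a finite-dimensional space $E$ of polynomials on $\Omega$ such that the map
\[ (V'',s_1,\ldots,s_r,s) \mapsto V'' \circ \iota + \sum_i s_if_i + s\delta^2, \]
with $V'' \in E$ and $s_i,s$ smooth, is onto $C^\infty([0,N] \times \Delta)$.
By the open mapping theorem it is open.

Take a polynomial map $V'$ that is $C^\infty$-close to $V_0$.
Write each component of $(V' - V_0) \circ \iota$ in the above form, with all entries small, and set $V := V' - V''$.
Then $V$ is a polynomial map, it is as $C^1$-close to $V_0$ as we wish, and $(V - V_0) \circ \iota = S_1f + \delta^2\kappa_1$, with $\|S_1\|$ and $\|\kappa_1\|$ as small as we wish.
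As in the proof of Theorem~\ref{theorem:exact}, $F_V - F_{V_0} = nB\,(V - V_0) \circ \iota$, where $B$ is an average of $D\sigma$ and $\|B\|$ stays bounded as $V \to V_0$.
Consequently, on $[0,N] \times \Delta$,
\[ x - F_V = f - nBS_1f + \delta^2(\kappa_0 - nB\kappa_1). \]
Step~1 applies to this map, and Step~2 applies to $V$.
The game that Lemma~\ref{lemma:guess} assigns to $V$ has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:graph}]

\step{1}{The logit correspondence is a diagram that satisfies the conditions.}

By Lemma~\ref{lemma:ax}(ii), the set of irregular zeros of $x - L_{u,n}(x)$ is discrete.
It is definable in the real field with exponentiation, where every definable set has finitely many connected components (Wilkie, 1996), so it is finite.
Take as vertices all equilibria at $n = 0$ and at the finitely many precisions at which some equilibrium is irregular.
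They are finite in number by Lemma~\ref{lemma:ax}(i).

Over each of the remaining open intervals, the equilibria form finitely many disjoint graphs of smooth functions.
At a finite endpoint, the limit set of such a function is connected and finite, so it is a single vertex.
At $n = 0$ there is one equilibrium, and it is regular, so this vertex has degree $1$.
For any other vertex $(n_0,x_0)$, the Brouwer degree of $x - L_{u,n}(x)$ on a small ball around $x_0$ is constant for $n$ near $n_0$.
Hence the numbers of edges below and above the vertex have the same parity.

\step{2}{Assigning signs to the edges of a given diagram.}

Let $\Gamma$ be a diagram that satisfies the conditions, and call its point of height $0$ the \emph{root}.
Consider another vertex, with $a$ edges below it and $b$ edges above it.
Pair the lower edges with one another, and the upper edges with one another.
If $a$ and $b$ are odd, pair the two remaining edges.
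These pairings split the edges into closed trails and trails that end at the root or at infinity.
Orient every trail, with the trail of the root pointing away from it.
Give an edge the sign $+$ if it points upwards, and the sign $-$ otherwise.

At the vertex above there are now $\lfloor a/2 \rfloor$ lower edges of each sign and $\lfloor b/2 \rfloor$ upper edges of each sign.
If $a$ is odd, there are in addition one lower and one upper edge, with a common sign $\varsigma$.
If $a$ is even, set $\varsigma := +$.

\step{3}{Equations for $\Gamma$ in a neighborhood of $\Gamma$.}

Take $N$ larger than the heights of all vertices, and let $\Gamma_N$ be the part of $\Gamma$ of height at most $N$.
Place the vertices at distinct points of $[0,N] \times \dR^2$, each at its height, with the root at $(0,0)$.
Near the root define $h(n,y) := y$.
Near any other vertex, translate the coordinates $(n,y)$ to coordinates $(t,y_1,y_2)$ centered at the vertex, and define
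\[ h := \Bigl(\varsigma\,y_1^{\,a \bmod 2}\prod_{i=1}^{\lfloor a/2 \rfloor}(y_1^2 + it)\prod_{j=1}^{\lfloor b/2 \rfloor}(y_1^2 - jt),\ y_2\Bigr), \]
or $h := (y_1^2 + t^2,y_2)$ if the vertex is isolated.
The first component has no common factor with its derivative in $y_1$, so $h$ is tame.
For $t < 0$ there are $a$ zeros, and for $t > 0$ there are $b$ zeros.
They are all regular, and the signs of $\det D_yh$ at them alternate, so they can be matched with the edges at the vertex in a way that preserves the signs.

Embed every edge as the graph of a smooth function $n \mapsto \xi(n) \in \dR^2$ that follows the matching branch of zeros near each of its vertices.
By general position we obtain an embedding of $\Gamma_N$ that preserves the height.
Near the ends of an edge, Hadamard's lemma gives $h = C(n,y)(y - \xi(n))$, where $\det C(n,\xi(n))$ has the sign of the edge.
The $2 \times 2$ matrices whose determinant has a given sign form a connected set, so $C$ extends along the edge with nonzero determinant.
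This defines a tame map $h$ on a neighborhood of $\Gamma_N$.
If the neighborhood is small, then its zero set is $\Gamma_N$, and all its zeros other than the vertices are regular.

\step{4}{Construction of the game.}

Let $|A_1| = 4$, so that $\dS$ is a $2$-sphere, and identify $\dR^2$ with $\dS \setminus \{-y_0\}$, with origin $y_0$.
The map $h$ and the map $(n,y) \mapsto y$ together define a smooth map to $\dS$ on a neighborhood of $\Gamma_N \cup (\{0\} \times \dS)$, which takes the value $y_0$ exactly on $\Gamma_N$.
Since $\dS \setminus \{y_0\}$ is diffeomorphic to a plane, we can cut this map off to the constant $-y_0$.
We obtain a smooth map $g : [0,N] \times \dS \to \dS$ such that $g^{-1}(y_0) = \Gamma_N$, $g = h$ near $\Gamma_N$, and $g(0,\cdot)$ is the identity.

Apply Lemma~\ref{lemma:sphere} with $P = [0,N]$ and $g_t(n,y) := g((1-t)n,y)$.
The resulting map $F$ satisfies the assumptions of Theorem~\ref{theorem:single}, and $x - F$ is tame.
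That theorem provides a game whose logit correspondence over $[0,N]$ is homeomorphic to $\Gamma_N$, with the height preserved, and whose equilibria with $n \geq N$ are all regular.
Over $[N,\infty)$ these equilibria form disjoint rays, one for each point of $\Gamma$ of height $N$, so the homeomorphism extends to all of $\Gamma$.
\end{proof}

\end{document}
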